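# The Price of Rigidity in Self-Adjusting Hypercubic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypercubic network of $n$ nodes is rigid: it has exactly $\log n$ dimensions, and every coordinate is occupied. Huq and Ghosh identified this as a major obstacle to self-adjustment. We determine what it costs. We compare the full hypercube with a *roomy* hypercube, in which the same nodes choose distinct labels of $M\ge 2\log n$ bits. For $M$ at most polylogarithmic in $n$, the largest ratio between the two optimal average routing distances, over all communication patterns, is
$$\Theta\big(\log(M/\log n)\cdot\log\log n\big).$$
This is $\Theta(\log\log n)$ for $M=2\log n$ and $\Theta((\log\log n)^2)$ for $M=\log^2 n$.

The lower bound applies to the routing cost of every online algorithm, even when transformations are free. The upper bound is attained by a randomized algorithm that simulates any self-adjusting algorithm for the roomy hypercube. Against an oblivious adversary, it incurs this overhead in both expected routing distance and expected total migration distance. If the hypercube is given $s\le\frac12\log n$ spare dimensions, the factor $\log\log n$ in the ratio becomes $\log\frac{\log n}{s+1}$, and this is again tight.

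## 1 Introduction

A self-adjusting network moves its nodes so that frequent partners are close [3, 4]. Huq and Ghosh designed such algorithms for skip graphs [2] and then for hypercubes [1]. They found the hypercube harder and attributed this to its rigidity. A skip graph has labels longer than $\log n$ bits and leaves most of them unused. In a hypercube, every subcube must be split into two exact halves.

Their yardstick, the working set bound, does not reveal whether rigidity has an inherent cost. For example, let the requests run repeatedly around a cycle through all the nodes. The working set bound charges $\log n$ per request, whereas a Gray code serves every request over one link.

We therefore compare optimum with optimum on the same pattern. We keep the Hamming geometry and remove only the rigidity, by letting the nodes sit in a larger hypercube. The resulting ratio is the *price of rigidity*. Table 1 gives its value.

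| Dimension of the roomy hypercube | Dimension of the network | Price of rigidity |
|---|---|---|
| $2\log n$ | $\log n$ | $\Theta(\log\log n)$ |
| $\log^2 n$ | $\log n$ | $\Theta((\log\log n)^2)$ |
| $2\log n$ | $(1+\varepsilon)\log n$, with $\frac1{\log n}\le\varepsilon\le\frac12$ | $\Theta(\log\frac1\varepsilon)$ |
| $M$, with $2\log n\le M\le\log^{O(1)}n$ | $\log n+s$, with $0\le s\le\frac12\log n$ | $\Theta(\log\frac{M}{\log n}\cdot\log\frac{\log n}{s+1})$ |

*Table 1: Summary of results. All bounds concern average routing distance.*

Trade-offs between host size and dilation go back to Hong, Mehlhorn and Rosenberg [5]. Our question is a hypercube counterpart of Feige's question about mapping a set of grid points onto a full grid, for which Dymond, Kaluža and Kopecká [6] showed that no constant Lipschitz bound holds. Maps in the opposite direction, from a full cube onto a set of density one half, are studied in [7, 8].

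A placement can also be viewed as a compression of labels in which close inputs have close outputs. Gallager [9] proved a logarithmic density bound for *linear* codes near capacity. Montanari and Mossel [10] showed that nonlinear maps escape this bound for a dense set of memoryless sources. Lower bounds under worst-case stability requirements are known for channel codes [11] and source codes [12]. We need a bound for arbitrary nonlinear maps under an average requirement, and we know of no earlier superconstant lower bound on the price of rigidity.

Our upper bound uses the biased random parities of Kushilevitz, Ostrovsky and Rabani [13]. Its second-moment estimate follows work on sparse hashing, in particular that of Meel and Akshay [14]. What we add there is exact packing and its maintenance under self-adjustment.

### 1.1 Our Contributions

1. We construct communication patterns that a fixed roomy placement serves at distance at most 2, and on which every online algorithm for the smaller hypercube pays the price in Table 1 (Section 3).
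2. We propose algorithm HashPack, which runs any roomy self-adjusting algorithm on the full hypercube within the matching expected overhead, against an oblivious adversary (Sections 4 and 5).
3. We prove the matching upper bound for networks with spare dimensions (Section 6).

## 2 Model and Definitions

Let $V$ be a set of $n=2^N$ nodes. Throughout, $N$ is sufficiently large, $\log$ is binary, and $d$ is Hamming distance.

**Definition (*Placement*).** A placement of dimension $N'$ is an injection $f:V\to\{0,1\}^{N'}$. Every coordinate forwards messages, whether occupied or not. The hypercube is *full* if $N'=N$. In a roomy hypercube of dimension $M\ge2N$, we call the coordinates *labels*.

**Definition (*Communication Pattern*).** A communication pattern $\mathcal D$ is a distribution on pairs of distinct nodes. Its optimal routing cost in dimension $N'$ is
$$\mathrm{OPT}_{N'}(\mathcal D)=\min_f\ \mathbb E_{(u,v)\sim\mathcal D}\ d(f(u),f(v)).$$

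**Definition (*Price of Rigidity*).** For $M\ge2N$ and $0\le s\le N/2$,
$$R(N,M,s)=\sup_{\mathcal D}\frac{\mathrm{OPT}_{N+s}(\mathcal D)}{\mathrm{OPT}_M(\mathcal D)}.$$

**Theorem 1 (Rigidity Theorem).** *There are absolute constants $c,C>0$ such that, for all $M\ge2N$ and $0\le s\le N/2$,*
$$c\,\min\Big\{\log\frac MN,\ \log N\Big\}\log\frac N{s+1}\ \le\ R(N,M,s)\ \le\ C\log\frac MN\,\log\frac N{s+1}.$$
*The bounds agree up to a constant factor whenever $M\le N^{O(1)}$.*

### 2.1 Self-Adjusting Model

As in [1], an online algorithm routes each request in its current placement and may then transform the placement. The *routing cost* is the distance between the communicating nodes. The *migration cost* is the sum, over all nodes, of the distance between the old and the new coordinate. This differs from the parallel round count of [1]; our lower bound uses neither measure of transformation. An *oblivious adversary* fixes the requests before the algorithm makes its random choices.

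The model of [1] also asks that the communicating nodes become siblings. Our lower bound holds with or without this rule. Our algorithm can meet it by one swap, undone before the next request, whose cost is proportional to the routing cost.

### 2.2 Standard Facts

- **(F1)** [15, Ch. 8] Let $G$ be a bounded function of independent variables $\omega_b$. Obtain $\omega'$ by keeping each $\omega_b$ with probability $\tau$ and resampling it otherwise. Then $\mathbb E\,G(\omega)G(\omega')=\sum_jc_j\tau^j$, where $c_j\ge0$, $\sum_j c_j=\mathbb EG^2$ and $\sum_j jc_j=\sum_b\mathbb E\operatorname{Var}_{\omega_b}G$. In particular, $\operatorname{Var}G\le\sum_b\mathbb E\operatorname{Var}_{\omega_b}G$.
- **(F2)** [16] If $Z,Z'$ are standard Gaussian vectors with coordinatewise correlation $a$, then $\frac{d}{da}\mathbb E\,F(Z)F'(Z')=\mathbb E\langle\nabla F(Z),\nabla F'(Z')\rangle$ for smooth $F,F'$ with bounded derivatives.
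- **(F3)** [17] For such $F$, $\mathbb E|F(Z)-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E|\nabla F(Z)|$. If $F$ is $L$-Lipschitz, then $\Pr[F-\mathbb EF>r]\le e^{-\Omega(r^2/L^2)}$.
- **(F4)** [18, Ch. 4] A $B\times k$ matrix of independent random signs has operator norm $O(\sqrt B+\sqrt k)$ with probability at least $0.9$.

## 3 Lower Bound

In the hard pattern, a node is a string of symbols. About half of its symbols are random noise. The others are dictated by a hidden Gaussian matrix $Z$, which has a short approximate description.

A full hypercube has no room to waste, so most coordinate bits must be nearly unbiased even when $Z$ is known. A bit could achieve this by locating a noise symbol and reading it. We show that locating one is expensive, and that the bit must instead be sensitive to many symbols.

### 3.1 The Communication Pattern

Let $c_0>0$ be a sufficiently small absolute constant, and put $\Lambda=N^{c_0}$. We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$, where the exponent is absolute and does not depend on $c_0$. Set
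$$\ell=\min\{\lfloor\log(M/N)\rfloor,\ \lfloor\tfrac18\log\Lambda\rfloor\},\qquad q=2^\ell,\qquad\Sigma=\{0,\dots,q-1\}.$$
We regard distributions on $\Sigma$ as vectors. The point masses are $e_\alpha$, and the uniform distribution is $\bar e$. For $y\in\mathbb R^q$, define the distribution
$$\varphi(y)_\alpha=\Big(1-\frac1\Lambda\Big)\frac{e^{\Lambda y_\alpha}}{\sum_\beta e^{\Lambda y_\beta}}+\frac1{\Lambda q}.$$
Its entries are at least $\Lambda^{-2}$, and its Jacobian $\varphi'$ has operator norm at most $\Lambda$.

Let $y$ be standard Gaussian. By symmetry, $\mathbb E\varphi(y)=\bar e$. Some two coordinates of $y$ are within $\Lambda^{-1/2}$ of each other with probability at most $q^2\Lambda^{-1/2}\le\Lambda^{-1/4}$. Hence
$$\mathbb E[1-\max_\alpha\varphi(y)_\alpha]\le2\Lambda^{-1/4}.\tag1$$

Let $\nu(y)=\frac12\varphi(y)+\frac12\bar e$, and let $H_0=\mathbb E\,H(\nu(y))$ be its expected entropy. By concavity, $\ell/2\le H_0\le\ell$. Put
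$$\zeta=N\Lambda^{-1/2},\qquad B=\lfloor(N-\zeta)/H_0\rfloor\le2N/\ell,\qquad k=\lceil N/\Lambda\rceil.$$
Fix unit vectors $w_1,\dots,w_B\in\mathbb R^k$ such that
$$|\langle w_b,w_{b'}\rangle|\le\delta:=\Lambda N^{-1/2}\quad(b\ne b'),\qquad\big\|(\langle w_b,w_{b'}\rangle)_{b,b'}\big\|_{\mathrm{op}}=O(\Lambda).\tag2$$
Normalized random sign vectors have both properties with positive probability, by Hoeffding's inequality and (F4).

**Definition (*Source*).** A random string $x\in\Sigma^B$ is generated as follows.

1. Draw a standard Gaussian matrix $Z\in\mathbb R^{k\times q}$, and put $m_b=Z^{\top}w_b$. Each $m_b$ is standard Gaussian in $\mathbb R^q$.
2. For each $b$, independently draw $\omega_b=(\theta_b,\xi_b)$, where $\theta_b$ is a fair bit and $\xi_b$ is standard Gaussian in $\mathbb R^q$.
3. Put $p_b=\varphi(m_b)$ if $\theta_b=1$, and $p_b=\varphi(\xi_b)$ otherwise.
4. Draw the symbols $x_b\sim p_b$ independently.

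Given $Z$ alone, the symbols are independent with laws $\nu(m_b)$. Thus $H(x\mid Z)=BH_0$.

**Lemma 1 (Typical Set Lemma).** *There is a set $A_0\subseteq\Sigma^B$ with $\Pr[x\notin A_0]\le N^{-3}$ such that the set $A$ of strings differing from a member of $A_0$ in at most one symbol has size at most $2^N$.*

*Proof.* Let $\iota(x,Z)=-\sum_b\log\nu(m_b)_{x_b}$. Given $Z$, this is a sum of independent terms in $[0,\ell+1]$. Its conditional mean is $\sum_bH(\nu(m_b))$, whose expectation is $BH_0$.

The entries of $\nu$ are at least $1/(2q)$. So each summand of $\iota(x,\cdot)$, and of this conditional mean, is a $\Lambda^{O(1)}$-Lipschitz function of $m_b$. By (2) and Cauchy–Schwarz, both sums are $\Lambda^{O(1)}\sqrt N$-Lipschitz in $Z$ for the Frobenius norm. Hoeffding's inequality and (F3) now show that, with probability at least $1-N^{-3}$,
$$\iota(x,Z)\le BH_0+N^{2/3}\quad\text{and}\quad\|Z\|_F\le N.$$

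Take a $(1/N)$-net of the ball of radius $N$ with at most $(3N^2)^{kq}$ points. Moving $Z$ to the nearest net point changes $\iota$ by at most 1. Let $A_0$ consist of the strings with $\iota(x,z)\le BH_0+N^{2/3}+1$ for some net point $z$. For fixed $z$, the numbers $2^{-\iota(x,z)}$ sum to 1. Therefore
$$\log|A|\le BH_0+N^{2/3}+1+kq\log(3N^2)+\log(Bq)\le BH_0+\zeta\le N.\qquad\square$$

Write $x^{b\to\alpha}$ for $x$ with its $b$th symbol replaced by $\alpha$. Define the weights
$$\lambda_b=1+\Lambda^{1/4}(1-\max_\alpha p_b(\alpha))\le2\Lambda^{1/4}.$$
By (1), their common mean $\bar\lambda$ lies in $[1,3]$.

Let $\mathcal Q$ be the following distribution on pairs $(x,x')$. Choose $b$ uniformly, draw the source with its law reweighted by $\lambda_b/\bar\lambda$, and put $x'=x^{b\to\alpha}$ for a uniform $\alpha$.

The nodes of our network are the strings of $A$, together with idle nodes to make $n$ in total. The pattern $\mathcal D$ is $\mathcal Q$ conditioned on $x\in A_0$ and $x'\ne x$.

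Encode the symbol 0 as the zero vector of length $q-1$, and the other symbols as the unit vectors. This gives labels of length $B(q-1)\le qN\le M$. Pad them to length $M$, and give the idle nodes unused labels. Hence
$$\mathrm{OPT}_M(\mathcal D)\le2.\tag3$$

### 3.2 The Bias of a Coordinate

Fix $g:\Sigma^B\to\{\pm1\}$. For any tuple $p=(p_1,\dots,p_B)$ of distributions, define
$$\bar g(p)=\mathbb E_{x\sim p}\,g(x),\qquad I_b(p)=\Pr_{x\sim p,\ \alpha\sim\bar e}[g(x)\ne g(x^{b\to\alpha})],\qquad I(p)=\sum_bI_b(p).$$

**Definition (*Influence*).** The influence of $g$ is $J(g)=\sum_b\mathbb E[\lambda_bI_b(p)]$, where $p$ is drawn from the source.

Since $\lambda_b\ge1$, we have $\mathbb E\,I(p)\le J(g)$.

We compare two correlated copies of the source. Let $Z'$ have entrywise correlation $a$ with $Z$. Obtain $\omega'$ from $\omega$ as in (F1), with parameter $\tau$. Put $G(Z,\omega)=\bar g(p)$ and
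$$\Phi(a,\tau)=\mathbb E\,G(Z,\omega)G(Z',\omega').$$
The next lemma says that a function of small influence cannot distinguish agreement caused by $Z$ from agreement caused by $\omega$.

**Lemma 2 (Exchange Lemma).** *Both $|\Phi(1,0)-\Phi(0,\frac12)|$ and $|\Phi(1,\frac15)-\Phi(0,\frac45)|$ are at most $N^{-1/5}J(g)$.*

The proof is in the Appendix.

**Lemma 3 (Bias Lemma).** *For every $g:\Sigma^B\to\{\pm1\}$, with $J=J(g)$,*
$$\mathbb E\big(\mathbb E[g(x)\mid Z]\big)^2\ \ge\ \tfrac1{16}e^{-52J}-8\Lambda^{-1/8}J.$$

*Proof.* We may assume $J\le\Lambda^{1/8}/8$, as otherwise the right side is negative.

We first show that $\mathbb EG^2\ge\frac12$. Fix $p$. Two independent samples of $p_b$ differ with probability at most $2(1-\max_\alpha p_b(\alpha))$. The probability, over the other symbols, that $g$ is nonconstant in symbol $b$ is at most $qI_b(p)$. By (F1),
$$1-\bar g(p)^2\le4q\sum_b(1-\max_\alpha p_b(\alpha))\,I_b(p).$$
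Taking expectations gives $1-\mathbb EG^2\le4q\Lambda^{-1/4}J\le\frac12$.

Replacing $p_b$ by $\bar e$ changes $G$ by at most $2I_b(p)$ and removes its dependence on $\omega_b$. Hence $\sum_b\mathbb E\operatorname{Var}_{\omega_b}G\le4J$. Apply (F1) for each $Z$ and average. This gives $\Phi(1,\tau)=\sum_j c_j\tau^j$, with $\frac12\le\sum_j c_j\le1$ and $\sum_j jc_j\le4J$. By Jensen's inequality,
$$\Phi(1,\tfrac15)\ge\tfrac12\,5^{-8J}.$$

Next apply (F1) to $\mathbb E_ZG$. It shows that $\Phi(0,\tau)$ has nonnegative coefficients with sum at most 1. Since $(4/5)^4<1/2$, Hölder's inequality gives
$$\Phi(0,\tfrac12)\ge\Phi(0,\tfrac45)^4.$$
Using both parts of Lemma 2, we obtain
$$\Phi(1,0)\ge\Phi(1,\tfrac15)^4-5N^{-1/5}J\ge\tfrac1{16}5^{-32J}-5N^{-1/5}J.$$
Finally, $\Phi(1,0)=\mathbb E(\mathbb E[g(x)\mid Z])^2$ and $5^{32}<e^{52}$. $\square$

### 3.3 The Cost of Any Placement

**Theorem 2 (Lower Bound Theorem).** *For $M\ge2N$ and $0\le s\le N/2$, the pattern $\mathcal D$ has $\mathrm{OPT}_M(\mathcal D)\le2$ and*
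$$\mathrm{OPT}_{N+s}(\mathcal D)=\Omega\Big(\min\Big\{\log\frac MN,\ \log N\Big\}\log\frac N{s+1}\Big).$$
*On independent requests from $\mathcal D$, every online algorithm in dimension $N+s$ has at least this expected routing cost on every request, whatever transformations it makes.*

*Proof.* The first claim is (3). Let $f$ be a placement of dimension $N'=N+s$ with cost $L\ge1$. Extend its restriction to $A$ arbitrarily to $\Sigma^B$, and regard its bits as functions $f_1,\dots,f_{N'}$ with values $\pm1$.

Under $\mathcal Q$, the event $x\notin A_0$ has probability at most $2\Lambda^{1/4}N^{-3}\le N^{-2}$. So $\mathbb E_{\mathcal Q}\,d(f(x),f(x'))\le2L$. The average influence $\bar J$ of the bits therefore satisfies
$$\bar J=\frac{B\bar\lambda}{N'}\,\mathbb E_{\mathcal Q}\,d(f(x),f(x'))\le\frac{12L}{\ell}.\tag4$$

The map $f$ is injective on $A$, so Fano's inequality and Lemma 1 give $H(x\mid f(x))\le2$. Hence
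$$\sum_jH(f_j(x)\mid Z)\ \ge\ H(f(x)\mid Z)\ \ge\ BH_0-2\ \ge\ N-2\zeta.\tag5$$
Let $\mu_j=\mathbb E[f_j(x)\mid Z]$. A sign with mean $\mu$ has entropy at most $1-\mu^2/2$, and also at most $\sqrt{1-\mu^2}$. We use each bound once.

By the first bound and (5), the average of $\mathbb E\mu_j^2$ is at most $2(s+2\zeta)/N$. Lemma 3 and convexity give
$$\tfrac1{16}e^{-52\bar J}\le\frac{2s}N+4\Lambda^{-1/2}+8\Lambda^{-1/8}\bar J.$$
If $\bar J\le\log N$, the right side is $O\big(((s+1)/N)^{c_0/10}\big)$. So in all cases
$$\bar J\ge\Omega\Big(\log\frac N{s+1}\Big)-O(1).\tag6$$

To remove the additive constant, apply (F1) to the symbols, conditionally on $Z$:
$$\mathbb E[1-\mu_j^2]\le\sum_b\mathbb E\big(f_j(x)-f_j(x^{b\to\alpha})\big)^2\le4J(f_j).$$
The second entropy bound, (5) and concavity give $2\sqrt{\bar J}\ge(N-2\zeta)/N'\ge0.6$. Together with (6), this yields $\bar J=\Omega(\log\frac N{s+1})$. The bound on $L$ follows from (4) and the choice of $\ell$.

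An online algorithm's placement is independent of the next request. Its expected routing cost is therefore at least $\mathrm{OPT}_{N+s}(\mathcal D)$. $\square$

## 4 Proposed Algorithm

### 4.1 Algorithm Overview and Notations

Let $\mathcal A$ be any self-adjusting algorithm for the hypercube of dimension $M\ge2N$. HashPack runs $\mathcal A$ virtually, and derives each node's coordinate in the full hypercube from its label. With $C_1$ a sufficiently large absolute constant, put
$$t=\log(M/N),\qquad K=C_1t\log N,\qquad m=N-\lceil3\log N\rceil,\qquad Q=2^{N-m}\in[N^3,2N^3).$$

**Definition (*Sparse Hash*).** The hash $h:\{0,1\}^M\to\{0,1\}^m$ is multiplication over $\mathbb F_2$ by a random matrix. Its entries are independent, and each equals 1 with probability $(1-e^{-K/N})/2$. We write $h(u)$ for the hash of the current label of $u$.

**Definition (*Cell*).** A cell is the subcube of $Q$ coordinates with a given $m$-bit prefix. The *home* of $u$ is the cell with prefix $h(u)$.

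### 4.2 Algorithmic Challenges and Key Idea

Close labels have close homes. The difficulty is that the cells have no spare capacity, so random fluctuations make many of them overflow. Restoring a displaced node after each label change could cost $\Theta(N)$ each time.

HashPack therefore declares each node a *filler*, independently and permanently, with probability $1/N$. Fillers may sit anywhere. The remaining nodes fit into a given home with probability $1-O(1/N)$, and the occasional long route to a filler adds only a constant to the expected cost.

Some non-fillers are marked *settled*. We maintain the following.

**Invariant I.** Every settled node sits in its home. If a cell is the home of $j$ non-fillers, then exactly $\min\{j,Q\}$ of them are settled.

### 4.3 The Algorithm: HashPack

Initially, settle as many non-fillers as possible in each cell, and put all other nodes in the remaining coordinates. Route each request along a shortest path. When $\mathcal A$ transforms its network, process the label changes one at a time. In every intermediate labeling, each label is used by at most two nodes.

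**Algorithm 1: a node $x$ changes its label, and its home changes from $c$ to $c'$.**

1. If $x$ is a filler or $c=c'$, stop.
2. If $x$ is settled and $c$ has $Q$ settled nodes, search for an unsettled non-filler $y$ with home $c$. If one exists, swap $x$ with $y$ and mark $y$ settled.
3. Mark $x$ unsettled.
4. If $c'$ has fewer than $Q$ settled nodes, swap $x$ with an unsettled occupant of $c'$, possibly $x$ itself, and mark $x$ settled.

Steps 2 and 3 restore Invariant I for $c$, and Step 4 restores it for $c'$. No settled node other than $x$ is displaced.

### 4.4 Distributed Implementation

Suppose $M=O(\log n)$ and the hash is available as shared randomness, not charged to memory. A node stores its label, its home and two flags, which take $O(\log n)$ bits.

Counting the settled nodes of a cell, or finding an unsettled occupant, takes one broadcast and convergecast within the cell. This costs $O(\log N)$ rounds in the $\mathcal{CONGEST}$ model. The search in Step 2 takes $O(N)$ rounds, but Lemma 5 below shows that it runs with probability $O(1/N)$. A message addressed to a node's label is sent to its home, and is broadcast globally only if the node is not there.

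Consequently, a label change or a message spanning label distance $r\ge1$ takes $O(Kr)$ expected rounds.

## 5 Analysis

Put $\gamma=1/(100t)$. We state the first lemma for general $K$ and $m$, because Section 6 uses it again.

**Lemma 4 (Collision Lemma).** *Let $m\ge4N/5$. Consider two labels at distance $r$, and let $\beta=e^{-Kr/N}$.*

1. *Their hashes have expected distance at most $mKr/(2N)$.*
2. *Their hashes are equal with probability $((1+\beta)/2)^m\le e^{-N/5}+e^{-Kr/5}$.*
3. *At most $e^{N/10}$ labels lie within distance $\gamma N$ of a given label.*

*Proof.* Each hash bit differs independently with probability $(1-\beta)/2$. This gives the first claim and the formula in the second. For the inequality, use $1-\beta\ge\frac12\min\{1,Kr/N\}$. For the third claim,
$$\sum_{r\le\gamma N}\binom Mr\le(e2^t/\gamma)^{\gamma N}\le e^{N/10}.\qquad\square$$

**Definition (*Good Node*).** A node is *good* if it is a non-filler and fewer than $Q$ non-fillers have its home.

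By Invariant I, a good node is settled.

**Lemma 5 (Load Lemma).** *Fix a labeling in which each label is used at most twice. Every node is good with probability $1-O(1/N)$.*

*Proof.* Call $v$ *near* $u$ if their labels are within distance $\gamma N$, and *far* otherwise. Let $\beta_{uv}$ be the value of $\beta$ for their labels, and let $c_{uv}=\Pr[h(u)=h(v)]$.

By Lemma 4 and the choice of $K$,
$$\sum_{v\text{ near }u}c_{uv}\le2\Big(1+e^{-N/10}+\sum_{r\ge1}(Me^{-K/5})^r\Big)\le3.$$
For far nodes, $\beta_{uv}\le e^{-K\gamma}\le N^{-5}$. Hence, for every $u$,
$$\sum_vc_{uv}\le3+Q(1+N^{-5})^N\le Q+4.\tag7$$

Fix $u$, and let $F$ count the far nodes that share its home. Since $c_{uv}\ge2^{-m}$,
$$\mathbb EF\ge(n-2e^{N/10})2^{-m}\ge Q-1.$$
One hash bit agrees on $u,v,v'$ with probability $(1+\beta_{uv}+\beta_{uv'}+\beta_{vv'})/4$. So if $v$ and $v'$ are both far from $u$, then
$$\Pr[h(u)=h(v)=h(v')]\le2^{-m}(1+2N^{-5})^m\,c_{vv'}.$$
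Summing with (7) gives $\mathbb EF^2\le Q(Q+4)(1+4N^{-4})$. It follows that $\mathbb E(F-Q)^2=O(Q)$.

Let $F'$ count the non-fillers among these $F$ nodes. Fillers are chosen independently of $h$, so $\mathbb E(F'-Q+Q/N)^2=O(Q)$. By Chebyshev's inequality,
$$\Pr\Big[F'\ge Q-\frac Q{2N}\Big]=O(N^2/Q)=O(1/N).$$
By Markov's inequality, the probability that at least $Q/(2N)$ near nodes share the home of $u$ is at most $6N/Q$. Finally, $u$ is a filler with probability $1/N$. If none of these three events occurs, $u$ is good. $\square$

**Theorem 3 (Simulation Theorem).** *Let $\mathcal A$ be any self-adjusting algorithm in dimension $M\ge2N$, and let the adversary be oblivious. Start HashPack from its own initial placement in the full hypercube. On every request, its expected routing cost and expected migration cost are at most $O(\log\frac MN\cdot\log N)$ times the respective expected costs of $\mathcal A$.*

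*Proof.* Condition on the random choices of $\mathcal A$. All its labelings are then fixed, and independent of the hash and the fillers.

Consider a request whose endpoints have labels at distance $r\ge1$. If both are good, their distance is at most the distance between their hashes plus $N-m$. In any case it is at most $N$. By Lemmas 4 and 5, its expectation is at most
$$Kr/2+\lceil3\log N\rceil+O(1)=O(Kr).$$

Now consider a label change of $x$ by distance $r\ge1$. If $x$ is good before the change, Step 2 makes no swap. Step 4 then makes at most one swap, across distance at most $d(c,c')+N-m$. If $x$ is not good, there are at most two swaps, each across distance at most $N$. Each swap moves two nodes, so the expected migration cost is again $O(Kr)$. Sum over all label changes. $\square$

Take $\mathcal A$ to be a fixed optimal placement for a given pattern. Some outcome of HashPack costs no more than the expectation, so
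$$R(N,M,0)=O\Big(\log\frac MN\cdot\log N\Big).\tag8$$

## 6 Networks with Spare Dimensions

**Theorem 4 (Spare Dimension Theorem).** *Let $M\ge2N$ and $0\le s\le N/2$. For every placement in dimension $M$, there is a random placement in dimension $N+s$ that multiplies the distance of each pair by $O(\log\frac MN\cdot\log\frac N{s+1})$ in expectation.*

*Proof.* For $s\le\sqrt N$, use Theorem 3 inside a subcube. Otherwise put $\varepsilon=s/N$ and $K=C_1t\log(1/\varepsilon)$.

The hash now has two parts. The first is a sparse hash with $m=N+\lceil s/2\rceil$ bits. The second has $\lfloor s/2\rfloor\ge s/3$ bits and is a low-density parity check [9]: each label bit equal to 1 toggles 16 hash bits, chosen independently and uniformly once for that label position. Labels at distance $r$ have hashes at expected distance $O(Kr)$.

Place every node that has a unique hash at that hash, and place the others in unused coordinates. It suffices to show that a given node collides with another with probability $O(1/N)$. Write $\chi=r/N$ and $\chi_0=e^{-K/20}$. At most $(e2^t/\chi)^r$ labels lie at distance $r$ from the node. We sum over three ranges.

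*Case $\chi<\chi_0$.* A collision in the second part requires the $16r$ toggles to pair up. This has probability at most $(48\chi/\varepsilon)^{8r}$. For large $C_1$,
$$(e2^t/\chi)(48\chi/\varepsilon)^8\le\chi^3.$$
The total contribution is at most $\sum_{1\le r\le N/4}(r/N)^{3r}=O(1/N)$.

*Case $\chi_0\le\chi\le\gamma$.* By Lemma 4, the contribution is at most
$$e^{-N/10}+\sum_{r\ge\max\{1,\chi_0N\}}\big(e2^te^{K/20-K/5}\big)^r\le e^{-N/10}+2e^{-K\max\{1,\chi_0N\}/10}.$$
Either $K\ge10\ln N$ or $\chi_0N\ge\sqrt N$, so this is $O(1/N)$.

*Case $\chi>\gamma$.* Here $\beta\le e^{-K\gamma}\le\varepsilon/10$. The contribution is at most
$$2^{N-m}e^{m\varepsilon/10}\le2^{-s/2}e^{s/5}=O(1/N).\qquad\square$$

*Proof of Theorem 1.* The lower bound is Theorem 2. The upper bound follows from Theorem 4 in the same way as (8). $\square$

## 7 Conclusion

Rigidity has an unbounded cost, which no amount of online self-adjustment removes. Against roomy hypercubes of polylogarithmic dimension, we have determined that cost up to a constant factor, and a randomized simulation attains it in the full hypercube.

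Three questions remain open. Our bounds do not match when $M$ is superpolynomial in $\log n$. Our upper bound controls the expected distance of each pair, and does not bound the maximum dilation. Finally, HashPack processes label changes sequentially, so it does not preserve the parallel round complexity of the simulated algorithm.

## Appendix: Proof of Lemma 2

We show that both partial derivatives of $\Phi$ are, up to a small error, known multiples of one common quantity. We then integrate along curves on which the two multiples cancel.

Write $J=J(g)$. Primes refer to the second copy $(Z',\omega')$, except that $\varphi'$ and $\kappa'$ are derivatives and $b'$ is an index. The norm $|\cdot|$ is Euclidean, or Frobenius for matrices.

### A.1 Pointwise Derivative Bounds

Write $p^{b\to\mu}$ for $p$ with $p_b$ replaced by $\mu$. Define a vector $D_b$ and, for $b'\ne b$, a matrix $D_{bb'}$ by
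$$D_b(p)_\alpha=\bar g(p^{b\to e_\alpha})-\bar g(p^{b\to\bar e}),\qquad(D_{bb'})_{\alpha\beta}=D_b(p^{b'\to e_\beta})_\alpha-D_b(p^{b'\to\bar e})_\alpha.$$
The vector $D_b$ does not depend on $p_b$. By multilinearity,
$$\bar g(p)=\bar g(p^{b\to\bar e})+\langle D_b,p_b\rangle,\qquad D_b(p)=D_b(p^{b'\to\bar e})+D_{bb'}\,p_{b'}.\tag9$$

**Lemma 6 (Derivative Lemma).** *If all entries of $p$ are at least $\Lambda^{-2}$, then*
$$\sum_b|D_b|^2\lesssim1,\qquad\sum_{b\ne b'}|D_{bb'}|^2\lesssim1,\qquad\sum_b|D_b|\lesssim I(p),\qquad\max_b\sum_{b'\ne b}|D_{bb'}|\lesssim I(p).$$

*Proof.* Let $x\sim p$ and $X_{b,\alpha}=\mathbf 1[x_b=\alpha]-p_b(\alpha)$. For fixed $\alpha$, these variables are orthogonal and have norm at most 1. Also,
$$\mathbb E[gX_{b,\alpha}]=p_b(\alpha)\big(\bar g(p^{b\to e_\alpha})-\bar g(p)\big).$$
By Bessel's inequality, the squares of the differences in parentheses sum to at most $q\Lambda^4$ over $b$ and $\alpha$. The vector $D_b$ is obtained by centering these differences over $\alpha$, which does not increase the norm. This proves the first bound.

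For the second, apply the same argument to the orthogonal products $X_{b,\alpha}X_{b',\beta}$ with $b<b'$. The matrix with entries $\mathbb E[gX_{b,\alpha}X_{b',\beta}]/(p_b(\alpha)p_{b'}(\beta))$ becomes $D_{bb'}$ when its rows and columns are centered. Moreover, $D_{b'b}=D_{bb'}^\top$.

The third bound follows from $|\bar g(p^{b\to e_\alpha})-\bar g(p)|\le2qI_b(p)$, which holds for every $p$.

For the fourth, row $\alpha$ of $D_{bb'}$ is $D_{b'}(p^{b\to e_\alpha})-D_{b'}(p^{b\to\bar e})$. Apply the third bound to both terms, and use $I_{b'}(p^{b\to e_\alpha})\le I_{b'}(p)/p_b(\alpha)$. $\square$

We will twice use the following truncation. If a random variable $X\ge0$ satisfies both $X\lesssim1$ and $X\lesssim\delta\,I(p)I(p')$, then
$$\mathbb EX\lesssim\sqrt\delta\ \mathbb E\sqrt{I(p)I(p')}\le\sqrt\delta\,J.\tag{10}$$

### A.2 Averaging over the Hidden Value

**Lemma 7 (Averaging Lemma).** *Let $T(m,m')$ be a $q\times q$ matrix-valued function whose entries have absolute value $\lesssim1$. Let $\bar T=\mathbb E\,T(m_b,m_b')$, which is the same for all $b$. Then*
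$$\Big|\sum_b\mathbb E\big[D_b^\top(T(m_b,m_b')-\bar T)D_b'\big]\Big|\lesssim\sqrt\delta\,J.$$

*Proof.* Write $Z'=aZ+\sqrt{1-a^2}\,Z''$ with $Z''$ independent of $Z$. Fix $b$. Condition on $\omega,\omega'$ and on the components of the columns of $Z,Z''$ orthogonal to $w_b$. What remains is the standard Gaussian vector $(Z^\top w_b,\,Z''^\top w_b)$. The conditional mean of $T(m_b,m'_b)$ is still $\bar T$.

Changing $m_b$ by a vector $v$ now changes each $m_{b'}$ by $\langle w_b,w_{b'}\rangle v$. By (9), the derivative of $D_b$ with respect to $m_b$ has norm at most
$$\Delta_b=\Lambda\sum_{b'\ne b}|\langle w_b,w_{b'}\rangle|\,|D_{bb'}|.$$
Apply (F3) to each product of an entry of $D_b$ and an entry of $D_b'$, and then remove the conditioning:
$$\big|\mathbb E[D_b^\top(T-\bar T)D_b']\big|\lesssim\mathbb E\big[\Delta_b|D_b'|+|D_b|\Delta_b'\big].$$

By (2) and Lemma 6, $\Delta_b\lesssim\delta I(p)$. Therefore
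$$\sum_b\Delta_b|D_b'|\lesssim\delta\,I(p)I(p').$$
The operator norm bound in (2) gives $\sum_{b'}\langle w_b,w_{b'}\rangle^2=O(\Lambda)$. By Cauchy–Schwarz and Lemma 6, $\sum_b\Delta_b^2\lesssim1$, and hence $\sum_b\Delta_b|D_b'|\lesssim1$. Now apply (10). The other term is symmetric. $\square$

### A.3 The Two Derivatives

Let $\Pi=\frac1q\mathrm{Id}-\bar e\bar e^\top$. For standard Gaussian vectors $m,m'$ with correlation $a$, permutation symmetry gives
$$\mathbb E\,\varphi(m)\varphi(m')^\top=\bar e\bar e^\top+\kappa(a)\Pi$$
for a scalar function $\kappa$. It is continuously differentiable by (F2). Taking traces and expanding in Hermite polynomials shows that $\kappa$ is increasing on $[0,1]$, with $\kappa(0)=0$ and $\kappa(1)>0$.

If $\omega_b$ is kept, the coefficient of $\Pi$ in $\mathbb E\,p_bp_b'^\top$ is $\frac12\kappa(a)+\frac12\kappa(1)$. If $\omega_b$ is resampled, it is $\frac14\kappa(a)$. Overall it is
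$$\rho(a,\tau)=\frac{1+\tau}4\,\kappa(a)+\frac\tau2\,\kappa(1).$$
Put $\mathcal E(a,\tau)=\sum_b\mathbb E[D_b^\top\Pi D_b']$. We claim that
$$|\partial_\tau\Phi-\mathcal E\,\partial_\tau\rho|\lesssim\sqrt\delta\,J,\qquad|\partial_a\Phi-\mathcal E\,\partial_a\rho|\lesssim\sqrt\delta\,J.\tag{11}$$

*Derivative in $\tau$.* This derivative is the sum, over $b$, of the difference between $\mathbb E\,GG'$ with $\omega_b$ kept and with $\omega_b$ resampled. Expand $G$ and $G'$ by (9). The terms containing at most one of $p_b,p_b'$ cancel, because the marginals agree in the two cases. Hence
$$\partial_\tau\Phi=\sum_b\mathbb E[D_b^\top T(m_b,m_b')D_b'],$$
where
$$T(m_b,m'_b)=\mathbb E[p_bp_b'^\top\mid m_b,m_b',\text{kept}]-\mathbb E[p_bp_b'^\top\mid m_b,m_b',\text{resampled}].$$
The entries of $T$ lie in $[-1,1]$, and $\bar T=(\partial_\tau\rho)\Pi$. Lemma 7 gives the first part of (11).

*Derivative in $a$.* By (9), $\nabla_ZG=\sum_bw_b\Gamma_b^\top$, where $\Gamma_b=\theta_b\,\varphi'(m_b)^\top D_b$. By (F2),
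$$\partial_a\Phi=\mathbb E\sum_{b,b'}\langle w_b,w_{b'}\rangle\langle\Gamma_b,\Gamma_{b'}'\rangle.$$
We have $|\Gamma_b|\le\Lambda|D_b|$. Consider the sum of the terms with $b\ne b'$. By Lemma 6 and the first bound in (2), its absolute value is $\lesssim\delta I(p)I(p')$. By Lemma 6 and the second bound in (2), it is also $\lesssim1$. By (10), these terms contribute $\lesssim\sqrt\delta J$.

For the diagonal terms, $\theta_b\theta_b'$ has mean $(1+\tau)/4$ and is independent of the other factors. These terms therefore sum to
$$\frac{1+\tau}4\sum_b\mathbb E\big[D_b^\top\varphi'(m_b)\varphi'(m_b')^\top D_b'\big].$$
By (F2), the matrix $\varphi'(m_b)\varphi'(m_b')^\top$ has mean $\kappa'(a)\Pi$. Its entries are at most $\Lambda^2$ in absolute value. Lemma 7 gives the second part of (11).

### A.4 Integration

Let $r(a)=\kappa(a)/\kappa(1)$. For $\sigma\in\{1,\frac85\}$, consider the curve
$$\tau(a)=\frac{\sigma-r(a)}{2+r(a)},\qquad0\le a\le1.$$
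The function $\rho$ is constant along it, and $\tau$ is monotone with values in $[0,1]$. For $\sigma=1$, the curve joins $(0,\frac12)$ to $(1,0)$. For $\sigma=\frac85$, it joins $(0,\frac45)$ to $(1,\frac15)$.

Integrate (11) along each curve. The terms containing $\mathcal E$ cancel, and the total variation of $a$ and of $\tau$ is at most 1 each. The values of $\Phi$ at the two ends therefore differ by at most
$$\Lambda^{O(1)}\sqrt\delta\,J=\Lambda^{O(1)}N^{-1/4}J\le N^{-1/5}J,$$
provided $c_0$ is small enough. $\square$
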